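# CONTINUOUS TIE-BREAKING AND THE TOPOLOGY OF SUBLEVEL SETS IN PESSIMISTIC BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the pessimistic and optimistic value functions $\varphi_p$ and $\varphi_o$ of a bilevel program have topologically equivalent sublevel sets. The feasible sets are assumed to be compact and to satisfy the Mangasarian–Fromovitz constraint qualification; the follower's problem may be nonconvex. Under a first-order condition indexed by $r$, every continuous $(r-1)$-parameter family of leader decisions can be moved slightly and continuously so that its optimistic costs become guaranteed up to $\varepsilon$. For smooth data with linearly independent active upper-level constraints, the condition holds for all $r$ and all leader objectives after almost every small polynomial perturbation of the follower's problem. A diffeomorphism $R$ close to the identity then satisfies $\varphi_p\circ R\le\varphi_o+\varepsilon$, and for polynomial data the sublevel sets are homotopy equivalent at all but finitely many levels. We prove two converses for polynomial data. For a convex leader set and a follower with fixed constraints, finitely many replies, and costs affine in the leader's variable, equivalence up to a given dimension for all objectives is characterized by neighborliness. For general followers and $n$ leader variables, equivalence up to dimension $\lfloor n/2\rfloor$ for all objectives allows at most $n+1$ replies to each decision, and this dimension is sharp.

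**Keywords:** pessimistic and optimistic bilevel programs; two-level value functions; sublevel sets; genericity; neighborly polytopes

**Mathematics Subject Classification:** 90C26; 90C31; 91A65; 52B05

## 1 Introduction

In a bilevel program, a leader chooses $x\in X$ and pays $F(x,y)$, where a follower picks $y$ from the set of *replies*

$$S(x):=\arg\min_y\{f(x,y)\mid y\in K(x)\}. \tag{1.1}$$

The feasible sets are

$$X:=\{x\in\mathbb R^n\mid G(x)\le0\},\qquad K(x):=\{y\in\mathbb R^m\mid g(x,y)\le0\},$$

with $G:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$. The optimistic and pessimistic versions of the program minimize over $X$, respectively, the two-level value functions

$$\varphi_o(x):=\min_{y\in S(x)}F(x,y),\qquad \varphi_p(x):=\max_{y\in S(x)}F(x,y). \tag{1.2}$$

Dempe, Mordukhovich and Zemkoho [3] derived necessary optimality conditions for the pessimistic version. In their Subsection 4.4, the C-stationarity systems of the two versions turn out to differ only in the reply at which they are evaluated. For programs with complementarity constraints, C-stationarity is the concept that detects changes in the topology of sublevel sets [9]. This suggests a global question about

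$$P(a):=\{x\in X\mid\varphi_p(x)\le a\}\ \subset\ O(a):=\{x\in X\mid\varphi_o(x)\le a\}. \tag{1.3}$$

*When is this inclusion a homotopy equivalence?* In that case the two problems have the same basins, the same barriers between basins, and the same higher-dimensional structure.

The earlier comparisons that we know of concern values and solutions. Von Stengel and Zamir [15] showed that the leader's optimal value in the mixed extension of a generic bimatrix game does not depend on tie-breaking. Following Molodtsov, one can steer the follower by adding a small multiple of $F$ to $f$; see [4, 11]. Reformulations of the pessimistic problem in additional variables are studied in [13, 14]. Jongen and Shikhman [10] described the generic structure of the graph of $S$ for $n=1$. We are not aware of previous work on the topology of the inclusion (1.3).

Equality of values does not settle the question. Let $X$ be the unit disc and take

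$$K(x)=[-1,1]^2,\qquad f(x,y)=\langle x,y\rangle,\qquad F(x,y)=y_1y_2. \tag{1.4}$$

For $-1\le a<1$ we have $O(a)=\{x\in X\mid x_1x_2\le0\}$ and $P(a)=\{x\in X\mid x_1x_2<0\}$. The function $\varphi_o$ is the lower semicontinuous hull of $\varphi_p$, yet $O(a)$ is contractible and $P(a)$ is disconnected. This is the ambiguity at a corner of a checkerboard. Its absence from hexagonal and permutohedral tilings underlies the game of Hex and duality in percolation [5, 1], and these facts are the combinatorial model for our generic result.

Under the standing assumptions below, our answer has three parts.

(i) A first-order condition $(T_r)$ lets the leader break ties continuously along every $(r-1)$-parameter family of decisions. Under $(T_{n+1})$, one smooth vector field does this on all of $X$ (Theorem 3.2). For semialgebraic problems, the inclusion (1.3) is then $(r-1)$-connected, respectively a homotopy equivalence, at all but finitely many levels (Theorem 3.4).

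(ii) Condition $(T_{n+1})$ holds for generic smooth followers, simultaneously for all $F$, when the active upper-level gradients are linearly independent (Theorem 4.1). It also holds for a class of convex followers when $F$ is affine in $y$ (Proposition 4.2).

(iii) For polynomial data there are two converses. Theorem 5.1 gives an exact characterization when $X$ is convex and the follower has fixed constraints, finitely many replies, and costs affine in $x$. Theorem 5.2 shows, without these restrictions, that $n+2$ replies to one decision make the two versions differ in dimension at most $\lfloor n/2\rfloor$ for some $F$.

Section 2 collects the tools. Sections 3, 4 and 5 treat (i), (ii) and (iii), and Section 6 discusses the limits of the results.

Throughout the paper, $F$ is continuous, the functions $f,g,G$ are continuously differentiable, and we assume:

**(H)** The set $X$ is nonempty and compact, $K(x)\neq\emptyset$ on $X$, and $\{(x,y)\mid x\in X,\ y\in K(x)\}$ is compact. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at every point of $X$ and, with respect to $y$, at every point of $K(x)$ for $x\in X$.

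## 2 Tools of Variational Analysis and Topology

Let $\varphi(x):=\min\{f(x,y)\mid y\in K(x)\}$ be the lower-level value function (LLVF). The graph of $S$ is always taken over $X$. For $(x,y)\in\operatorname{gph}S$ put

$$\begin{aligned}
\mathcal L(x,y,u)&:=\nabla_yf(x,y)+\nabla_yg(x,y)^\top u,\\
\Lambda(x,y)&:=\{u\ge0\mid \mathcal L(x,y,u)=0,\ u^\top g(x,y)=0\},\\
M(x,y)&:=\{\nabla_xf(x,y)+\nabla_xg(x,y)^\top u\mid u\in\Lambda(x,y)\},\\
N_X(x)&:=\{\nabla G(x)^\top\alpha\mid\alpha\ge0,\ \alpha^\top G(x)=0\}.
\end{aligned}$$

The set $M(x,y)$ consists of the follower's marginal costs at the reply $y$. The following consequences of (H) are standard. The function $\varphi$ is continuous on $X$, the graphs of $S$ and $M$ are compact, and $M$ has nonempty values. Hence $\varphi_o$ is lower semicontinuous and $\varphi_p$ is upper semicontinuous.

We need a classical estimate, in the line of Gauvin and Dubeau [6], with a moving base point.

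**Lemma 2.1 (upper estimate for the LLVF).** *Let $(x_j,y_j)\to(\bar x,\bar y)$ in $\operatorname{gph}S$, $t_j\downarrow0$, $e_j\to e$, and $x_j+t_je_j\in X$. Then*

$$\limsup_{j\to\infty}\frac{\varphi(x_j+t_je_j)-\varphi(x_j)}{t_j}\le\max_{\xi\in M(\bar x,\bar y)}\langle\xi,e\rangle .$$

**Proof.** Let $w$ satisfy $\nabla g_i(\bar x,\bar y)(e,w)<0$ for all indices active at $(\bar x,\bar y)$. By the mean value theorem, $y_j+t_jw\in K(x_j+t_je_j)$ for large $j$. Thus the upper limit is at most $\nabla f(\bar x,\bar y)(e,w)$. By MFCQ such vectors $w$ exist, so they are dense in the polyhedron given by the corresponding weak inequalities. Minimizing over this polyhedron and applying linear programming duality gives the estimate. □

Let $B\subset A$ be topological spaces and $D^i$ the closed $i$-dimensional disc. A map $(D^i,\partial D^i)\to(A,B)$ is *compressible* if it is homotopic, through maps of pairs, to a map into $B$. Its restriction to $\partial D^i$ then extends to a map $D^i\to B$. The pair $(A,B)$, or the inclusion, is *$j$-connected* if all such maps with $0\le i\le j$ are compressible. This means that the inclusion is bijective on $\pi_i$ for $i<j$ and surjective on $\pi_j$.

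We call the program *semialgebraic* if $\operatorname{gph}S$ and $F$ are semialgebraic, as is the case for polynomial data. Compact semialgebraic sets are triangulable, hence locally contractible and retracts of their neighborhoods. All semialgebraic sets have the homotopy type of finite complexes; see [2, Chapter 9].

**Lemma 2.2 (regular levels).** *For a semialgebraic program there is a finite set $E\subset\mathbb R$ with the following property. If $[a,b]\cap E=\emptyset$, then the inclusion $(O(a),P(a))\subset(O(b),P(b))$ is homotopic, through maps of pairs, to a homeomorphism of pairs.*

**Proof.** Apply Hardt's triviality theorem [2, Theorem 9.3.2] to the projection $(x,s)\mapsto s$ of $\{(x,s)\mid x\in O(s)\}$, compatibly with the subset $\{(x,s)\mid x\in P(s)\}$. The projection is trivial over each interval that avoids a certain finite set $E$. This gives homeomorphisms $h_s:(O(a),P(a))\to(O(s),P(s))$, depending continuously on $s\in[a,b]$, with $h_a=\mathrm{id}$. Since both families of sets increase with $s$, the maps $h_s$ form the required homotopy. □

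Section 5 uses two results of combinatorial topology.

*The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma.* Let closed subsets $C_z$ of a simplex be indexed by its vertices. If each face is covered by the sets indexed by its own vertices, then all the $C_z$ have a common point.

*The generalized van Kampen–Flores theorem.* Suppose that a simplicial complex on $n+3$ vertices has no two disjoint nonfaces. Then, under every continuous map of the complex into $\mathbb R^n$, some two disjoint faces have intersecting images. This is the case of chromatic number one in Sarkaria's coloring/embedding theorem [12, Section 5.8].

## 3 LLVF Approach to Continuous Tie-Breaking

Our conditions concern finite relations of the form

$$\sum_s v_s\zeta_s-\sum_s v_s\xi_s\in N_X(x),\qquad \xi_s\in M(x,z_s),\quad \zeta_s\in M(x,y_s), \tag{3.1}$$

where $x\in X$, $z_s,y_s\in S(x)$, $v_s>0$, and $\sum_sv_s=1$. Replies may be repeated, so any two convex combinations can be written with common weights in this way. The *order* of the relation is the number of distinct points among the $z_s$.

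Relation (3.1) is the singular form of the KM-stationarity system of [3, Theorem 3.1]. It results from deleting the gradients of $F$ in that system and setting $\lambda_s=-1$. For an integer $r\ge1$, consider the conditions:

$(T_r)$ No relation (3.1) of order at most $r$ has $F(x,z_s)<F(x,y_s)$ for all $s$.

$(N_r)$ In every relation (3.1) of order at most $r$, each $y_s$ occurs among the points $z_1,z_2,\ldots$

Condition $(N_r)$ does not involve $F$. To see its meaning, suppose that $g$ is independent of $x$, that $x$ is interior to $X$, and that $S(x)$ is finite. At such a point it says that the vectors $\nabla_xf(x,y)$, $y\in S(x)$, are the distinct vertices of an *$r$-neighborly* polytope: every set of at most $r$ vertices is the vertex set of a face, possibly the whole polytope.

We have

$$(N_r)\Longrightarrow(T_r)\text{ for every }F,\qquad (T_{n+1})\Longrightarrow(T_r)\text{ for every }r. \tag{3.2}$$

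For the first implication, take a relation violating $(T_r)$ and an index $s$ that maximizes $F(x,z_s)$. Then $y_s$ is none of the points $z_1,z_2,\ldots$ The second implication follows from Carathéodory's theorem applied to the vectors $\zeta_s-\xi_s$.

**Definition 3.1 (securable and matched programs).** *We say that the program is:*

(i) *$r$-SECURABLE if, for every compact polyhedron $Z$ with $\dim Z\le r-1$, every continuous $\sigma:Z\to X$, and every $\varepsilon>0$, there is a continuous $\sigma':Z\to X$ with*

$$\|\sigma'-\sigma\|\le\varepsilon\quad\text{and}\quad\varphi_p\circ\sigma'\le\varphi_o\circ\sigma+\varepsilon\quad\text{on }Z;$$

(ii) *$r$-MATCHED if the pair $(O(a),P(a))$ is $(r-1)$-connected for all but finitely many $a$.*

Here a compact polyhedron is the underlying space of a finite simplicial complex.

**Theorem 3.2 (continuous tie-breaking).** *Under (H), the following assertions hold.*

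(i) *If $(T_r)$ holds, then the program is $r$-securable.*

(ii) *If $(T_{n+1})$ holds, then for every $\varepsilon>0$ there are a compactly supported $C^\infty$ vector field $V$ and a number $\tau>0$ such that, for $0<t\le\tau$, the map $R_t:=\mathrm{id}+tV$ is a diffeomorphism of $\mathbb R^n$ with $R_t(X)\subset X$ and*

$$\varphi_p(R_t(x))\le\varphi_o(x)+\varepsilon\qquad\text{for all }x\in X. \tag{3.3}$$

**Proof.** Fix $\varepsilon>0$. For $(x,z)\in\operatorname{gph}S$, let $W(x,z)$ consist of the gradients $\nabla G_i(x)$ of the active upper-level constraints and of all vectors

$$\xi-\zeta\quad\text{with}\quad\xi\in M(x,z),\ \ \zeta\in M(x,y),\ \ y\in S(x),\ \ F(x,y)\ge F(x,z)+\varepsilon .$$

The mapping $W$ may have empty values, and its graph is compact. For $\rho>0$, let $D_\rho(x,z)$ be the set of vectors $d$ with $\|d\|\le1$ such that

$$\langle w,d\rangle\le-\rho\quad\text{whenever } w\in W(x',z'),\ \ (x',z')\in\operatorname{gph}S,\ \ \|(x',z')-(x,z)\|\le\rho .$$

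This set is convex and grows as $\rho$ decreases. Compactness of the graph of $W$ gives the following property.

$(*)$ If $\|d\|\le1$ and $\langle w,d\rangle<0$ for all $w\in W(x,z)$, then there is $\rho>0$ with $d\in D_\rho(x',z')$ for all $(x',z')\in\operatorname{gph}S$ near $(x,z)$.

*Step 1.* We show that for every $\rho>0$ there is $\tau>0$ such that

$$x+td\in X\quad\text{and}\quad\varphi_p(x+td)<F(x^0,z)+\varepsilon \tag{3.4}$$

whenever $(x^0,z)\in\operatorname{gph}S$, $d\in D_\rho(x^0,z)$, $0<t\le\tau$, $x\in X$, and $\|x-x^0\|\le t^2$.

Otherwise there are counterexamples $(x_j^0,z_j,d_j,t_j,x_j)$ with $t_j\downarrow0$. We may assume that $(x^0_j,z_j)\to(\bar x,\bar z)$ and $d_j\to d$. The definition of $D_\rho$ gives

$$\langle w,d\rangle\le-\rho\quad\text{for all }w\in W(\bar x,\bar z). \tag{3.5}$$

This applies in particular to the active gradients $\nabla G_i(\bar x)$. Since $x_j\in X$ and $x_j\to\bar x$, the mean value theorem shows that $x_j':=x_j+t_jd_j\in X$ for large $j$.

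It is therefore the inequality in (3.4) that fails, and there are $y_j\in S(x'_j)$ with $F(x_j',y_j)\ge F(x_j^0,z_j)+\varepsilon$. Along a subsequence, $y_j\to\bar y\in S(\bar x)$ with $F(\bar x,\bar y)\ge F(\bar x,\bar z)+\varepsilon$. Moreover, $(x_j'-x_j^0)/t_j\to d$.

Apply Lemma 2.1 to the move from $(x_j^0,z_j)$ to $x_j'$, and to the reverse move from $(x_j',y_j)$ to $x_j^0$. The two difference quotients sum to zero, so

$$0\le\max_{\xi\in M(\bar x,\bar z)}\langle\xi,d\rangle+\max_{\zeta\in M(\bar x,\bar y)}\langle\zeta,-d\rangle .$$

By (3.5) the right-hand side is at most $-\rho$, a contradiction.

*Step 2.* Under $(T_r)$, we show that there is $\rho>0$ such that

$$\bigcap_{i=1}^rD_\rho(x_i,z_i)\ne\emptyset\quad\text{whenever }(x_i,z_i)\in\operatorname{gph}S\text{ and }\max_{i,l}\|x_i-x_l\|\le\rho. \tag{3.6}$$

Otherwise, counterexamples with $\rho\downarrow0$ accumulate at points $(\bar x,\bar z_1),\ldots,(\bar x,\bar z_r)$ with a common first component. The origin is not in the convex hull of $\bigcup_iW(\bar x,\bar z_i)$. Indeed, a vanishing convex combination cannot involve only active gradients, by MFCQ, and any other one violates $(T_r)$ after normalization. Separation gives $d$ with $\|d\|\le1$ and $\langle w,d\rangle<0$ on this compact union. By $(*)$, the vector $d$ eventually lies in the intersections that were assumed empty.

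*Step 3.* To prove (i), take $\rho$ from Step 2 and $\tau$ from Step 1. Fix $0<t\le\min\{\tau,\varepsilon\}$ with $2t^2\le\rho$. Since $\varphi_o$ is lower semicontinuous, the sets

$$U(\omega):=\{\omega'\in Z\mid\|\sigma(\omega')-\sigma(\omega)\|<t^2,\ \ \varphi_o(\sigma(\omega'))>\varphi_o(\sigma(\omega))-\varepsilon\},\quad\omega\in Z,$$

form an open cover of $Z$. Take a fine triangulation of $Z$, and let $Z_i$ be the closed set on which the barycentric coordinate of the $i$-th vertex is maximal. Every point lies in at least one and at most $r$ of these sets. If the triangulation is fine enough, each $Z_i$ lies in some $U(\omega_i)$. Put $x_i:=\sigma(\omega_i)$ and choose $z_i\in S(x_i)$ with $F(x_i,z_i)=\varphi_o(x_i)$.

By (3.6), the convex set

$$\Phi(\omega):=\bigcap_{i:\ \omega\in Z_i}D_\rho(x_i,z_i)$$

is nonempty for every $\omega$. As the $Z_i$ are closed, $\Phi(\omega')\supset\Phi(\omega)$ for $\omega'$ near $\omega$. A partition of unity therefore produces a continuous selection $d(\omega)\in\Phi(\omega)$. Set $\sigma':=\sigma+td$. For $\omega\in Z_i$, Step 1 gives $\sigma'(\omega)\in X$ and

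$$\varphi_p(\sigma'(\omega))<\varphi_o(x_i)+\varepsilon<\varphi_o(\sigma(\omega))+2\varepsilon .$$

Since $\varepsilon$ was arbitrary, (i) follows.

*Step 4.* To prove (ii), fix $x\in X$. By (3.2) and the argument of Step 2, the origin is not in the convex hull of the compact set $\bigcup_{z\in S(x)}W(x,z)$. Choose $d_x$ with $\|d_x\|\le1$ and $\langle w,d_x\rangle<0$ on that set. By $(*)$ and compactness of $\operatorname{gph}S$, there are $\rho_x>0$ and a neighborhood $U_x$ of $x$ such that $d_x\in D_{\rho_x}(x',z)$ for all $x'\in U_x\cap X$ and $z\in S(x')$.

Take a finite subcover of $X$, let $\rho$ be the least of the corresponding $\rho_x$, and combine the vectors $d_x$ by a smooth partition of unity. The resulting compactly supported field satisfies $V(x)\in D_\rho(x,z)$ on $\operatorname{gph}S$. Step 1, with $x^0=x$ and an optimistic reply $z$, gives $R_t(X)\subset X$ and (3.3). Finally, $R_t$ is a diffeomorphism once $t\sup\|\nabla V\|<1$. □

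The field $V$ has the effect of the perturbation $f+tF$ used in [4], but it acts only through the leader's own variables.

To state the cases $r=1$ and $r=2$ in terms of values, define the *barrier* between $x^0,x^1\in X$ by $c_p(x^0,x^1):=\inf_\sigma\sup\varphi_p\circ\sigma$, where $\sigma$ ranges over the paths in $X$ that join the two points. Define $c_o$ likewise.

**Corollary 3.3 (values and barriers).** *Under $(T_1)$, the function $\varphi_o$ is the lower semicontinuous hull of $\varphi_p$, and every local pessimistic solution is a local optimistic solution. Under $(T_2)$,*

$$c_p(x^0,x^1)=\max\{c_o(x^0,x^1),\ \varphi_p(x^0),\ \varphi_p(x^1)\}.$$

**Proof.** The first claim is Theorem 3.2(i) with $Z$ a point, since $\varphi_o\le\varphi_p$ and $\varphi_o$ is lower semicontinuous. If $\bar x$ minimizes $\varphi_p$ locally, it follows that $\varphi_o(x)\ge\varphi_p(\bar x)\ge\varphi_o(\bar x)$ for $x$ near $\bar x$.

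In the last formula, "$\ge$" is clear. For "$\le$", apply Theorem 3.2(i) to a path from $x^0$ to $x^1$. Join the new endpoints to the old ones by short paths, which is possible because MFCQ makes $X$ locally path-connected. By upper semicontinuity, $\varphi_p$ exceeds $\varphi_p(x^0)$, respectively $\varphi_p(x^1)$, by arbitrarily little on these short paths. □

**Theorem 3.4 (topology of sublevel sets).** *Under (H), the following assertions hold.*

(i) *If $(T_{n+1})$ holds, then for all $a\in\mathbb R$ and $\varepsilon>0$ there is a continuous map $R:O(a)\to P(a+\varepsilon)$ such that the induced maps $P(a)\to P(a+\varepsilon)$ and $O(a)\to O(a+\varepsilon)$ are homotopic to the inclusions.*

(ii) *Every $r$-securable semialgebraic program is $r$-matched.*

(iii) *For a semialgebraic program satisfying $(T_{n+1})$, the inclusion $P(a)\subset O(a)$ is a homotopy equivalence for all but finitely many $a$.*

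**Proof.** For (i), take $R:=R_\tau$. By (3.3), the maps $R_t$ with $0\le t\le\tau$ provide both homotopies.

For (ii), let $E$ be as in Lemma 2.2. Take $a\notin E$ and $b>a$ with $[a,b]\cap E=\emptyset$. Consider a map $\sigma:(D^i,\partial D^i)\to(O(a),P(a))$ with $i\le r-1$. The compact semialgebraic set $O(b)$ admits a retraction $\pi$ from a neighborhood in $\mathbb R^n$. Take $\sigma'$ from Definition 3.1(i) with $\varepsilon<b-a$, so that $\sigma'$ maps into $P(b)$. For small $\varepsilon$, the maps

$$\pi\circ\big((1-s)\sigma+s\sigma'\big),\qquad 0\le s\le1,$$

form a homotopy from $\sigma$ to $\sigma'$ in $O(b)$, and they tend to $\sigma$ uniformly as $\varepsilon\downarrow0$. The compact set $\sigma(\partial D^i)$ lies in $\{x\in X\mid\varphi_p(x)<b\}$, which is open in $X$. Hence, for small $\varepsilon$, the homotopy keeps $\partial D^i$ inside $P(b)$. Thus $\sigma$ is compressible in $(O(b),P(b))$, and by Lemma 2.2 it is compressible in $(O(a),P(a))$.

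The set $E$ does not depend on $r$. Assertion (iii) therefore follows from (3.2), Theorem 3.2(i), the proof of (ii), and Whitehead's theorem. □

## 4 Followers Satisfying the Tie-Breaking Condition

### 4.1 Generic Followers

Let $\Omega\subset\mathbb R^m$ be an open ball containing all the sets $K(x)$, $x\in X$. Let $\chi$ be a compactly supported smooth function equal to $1$ on $\Omega$. For a polynomial map $q:\mathbb R^m\to\mathbb R^{1+p}$ of degree at most $n+1$, put

$$(f^q,g^q)(x,y):=(f,g)(x,y)+\chi(y)q(y).$$

By compactness and the stability of MFCQ, the perturbed problem satisfies (H) for all small $q$, and its lower-level feasible sets lie in $\Omega$. If the original data are polynomial, the perturbed program is therefore semialgebraic.

**Theorem 4.1 (generic equivalence of the two versions).** *Assume (H), let $f,g,G$ be $C^\infty$, and let the active gradients $\nabla G_i(x)$ be linearly independent at every $x\in X$. Then, for almost every small $q$, the follower $(f^q,g^q)$ satisfies $(N_r)$ for all $r$. Consequently, the conclusions of Theorems 3.2(ii) and 3.4(i) hold for every continuous $F$. If $f,g,G$ are polynomial, the conclusion of Theorem 3.4(iii) holds for every polynomial $F$.*

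**Proof.** Fix $l\in\{2,\ldots,n+2\}$ and index sets $I\subset\{1,\ldots,k\}$ and $J_1,\ldots,J_l\subset\{1,\ldots,p\}$. Consider the map $\Theta(x,y^1,\ldots,y^l,q)$ with components

$$G_I(x),\qquad g^q_{J_i}(x,y^i)\ \ (1\le i\le l),\qquad f^q(x,y^i)-f^q(x,y^1)\ \ (2\le i\le l). \tag{4.1}$$

Its domain is the open set on which $\nabla G_I(x)$ has full row rank and the $y^i$ are distinct points of $\Omega$. Polynomials of degree at most $n+1$ take arbitrary values at $n+2$ distinct points. Varying $q$ thus changes the last two groups of components arbitrarily and leaves the first unchanged, so $\Theta$ is a submersion. By the parametric transversality theorem [8, Chapter 3], zero is a regular value of $\Theta(\cdot,q)$ for almost every $q$. Fix a small $q$ with this property for all of the finitely many choices above, and drop the superscript $q$.

Suppose that a relation (3.1) violates $(N_r)$. List the distinct replies in it as $y^1,\ldots,y^l$, where $y^1$ occurs among the $y_s$ but not among the $z_s$. Collecting the terms that belong to each reply gives numbers $\lambda_i$, with $\lambda_1\ne0$, and vectors $\beta^i$ supported on the constraints active at $(x,y^i)$. They satisfy

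$$\lambda_i\nabla_yf(x,y^i)+\nabla_yg(x,y^i)^\top\beta^i=0\quad\text{for all }i, \tag{4.2}$$

$$\sum_i\big(\lambda_i,\ \lambda_i\nabla_xf(x,y^i)+\nabla_xg(x,y^i)^\top\beta^i\big)+\big(0,\nabla G_I(x)^\top\alpha\big)=0, \tag{4.3}$$

where $I$ is the active set at $x$ and $\alpha\in\mathbb R^I$.

The summands in (4.3) lie in $\mathbb R^{n+1}$. Modulo the vectors $(0,\nabla G_I(x)^\top\alpha)$, the first summand is therefore a linear combination of at most $n+1$ others. Rescale the corresponding pairs $(\lambda_i,\beta^i)$ and discard the remaining ones. This preserves (4.2), (4.3) and $\lambda_1\neq0$, and makes $l\le n+2$. Since $\sum_i\lambda_i=0$, we have $l\ge2$ and $\lambda_i\ne0$ for some $i\ge2$.

With $J_i$ the active set at $(x,y^i)$, the point $(x,y^1,\ldots,y^l)$ is a zero of (4.1). By (4.2) and (4.3), the nontrivial combination

$$\alpha^\top G_I(x)+\sum_{i\ge1}(\beta^i)^\top g(x,y^i)+\sum_{i\ge2}\lambda_i\big(f(x,y^i)-f(x,y^1)\big)$$

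of the components has zero gradient there. This contradicts regularity. The remaining claims follow from (3.2). □

The proof does not classify the singularities of the follower's problem. It therefore applies in every dimension and allows degenerate minimizers and nonunique multipliers.

### 4.2 Convex Followers

A convex follower with more than one reply has a continuum of them. This case is covered when $F$ is affine in $y$, under the following qualification condition.

$(A)$ For all $(x,y)\in\operatorname{gph}S$ and $u\in\Lambda(x,y)$, the system

$$\begin{gathered}
\nabla_x\mathcal L^\top\gamma+\nabla_xg^\top\beta\in-N_X(x),\qquad\nabla_y\mathcal L^\top\gamma+\nabla_yg^\top\beta=0,\\
u_i\,\nabla_yg_i\gamma=0,\qquad g_i\,\beta_i=0,\qquad\beta_i\,\nabla_yg_i\gamma=0\qquad(1\le i\le p)
\end{gathered}$$

implies $\gamma=0$.

At interior points of $X$, this follows from condition $(A_1^m)$ of [3]. The companion condition $(A_2^m)$, used there to make $\varphi_p$ Lipschitz continuous, is not needed.

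**Proposition 4.2 (convex followers).** *Assume (H) and $(A)$. Let $f$ and $g$ be $C^2$ and convex in $y$ for every $x\in\mathbb R^n$, let $g(x,y)=g^1(x)+g^2(y)$, and let $F$ be affine in $y$. Then $(T_{n+1})$ holds.*

**Proof.** Fix $x\in X$. By convexity, $\Lambda(x,y)$ is the same set $\Lambda(x)$ for all $y\in S(x)$. For $y,z\in S(x)$ and $s\in[0,1]$, the function

$$x'\mapsto(1-s)f(x',y)+sf(x',z)-f(x',(1-s)y+sz)$$

is nonnegative and vanishes at $x$, so its gradient vanishes there. Hence $\nabla_xf(x,\cdot)$ is affine on $S(x)$, and $\mu(y,u):=\nabla_xf(x,y)+\nabla g^1(x)^\top u$ is affine on $S(x)\times\Lambda(x)$.

Averaging a relation that violates $(T_{n+1})$ gives $(y,u)$ and $(z,u')$ in $S(x)\times\Lambda(x)$ with

$$F(x,z)<F(x,y),\qquad\mu(z,u')-\mu(y,u)\in-N_X(x).$$

We check that $\gamma:=z-y\ne0$ and $\beta:=u'-u$ solve the system in $(A)$ at $(x,y,u)$. The first line of that system begins with the inclusion just obtained. Since $\mathcal L(x,\cdot,\cdot)$ vanishes on $S(x)\times\Lambda(x)$ and $\nabla_y\mathcal L$ is symmetric, both $\nabla_y\mathcal L^\top\gamma$ and $\nabla_yg^\top\beta$ are zero. If $u_i>0$ or $u_i'>0$, then $g_i(x,\cdot)$ vanishes on $S(x)$, so $g_i=0$ and $\nabla_yg_i\gamma=0$. Otherwise $u_i=\beta_i=0$. This contradicts $(A)$. □

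Example (1.4) satisfies all these assumptions except that $F$ is not affine in $y$. That assumption therefore cannot be dropped.

## 5 Converse Results

We first show that $(N_r)$ is the exact condition for followers with finitely many actions and costs affine in $x$. Such followers arise, for instance, when a strictly concave function is minimized over a fixed polytope.

**Theorem 5.1 (characterization by neighborliness).** *Assume (H), and let $f,g,G$ be polynomial. Suppose that $X$ is convex, $g$ is independent of $x$, $f(x,y)=f_0(y)+\langle x,c(y)\rangle$, and $Y:=\bigcup_{x\in X}S(x)$ is finite. For each $r\ge1$, the following are equivalent:*

(a) *condition $(N_r)$ holds;*

(b) *the program is $r$-securable for every continuous $F$;*

(c) *the program is $r$-matched for every polynomial $F$.*

**Proof.** Theorems 3.2 and 3.4 give (a) $\Rightarrow$ (b) $\Rightarrow$ (c). Suppose that $(N_r)$ fails at $\bar x$. Here $M(\bar x,y)=\{c(y)\}$. Cancelling common terms in (3.1) and normalizing gives disjoint nonempty sets $A,B\subset S(\bar x)$, with $|A|\le r$, and positive convex weights such that

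$$\sum_{y\in B}v_yc(y)-\sum_{z\in A}w_zc(z)\in N_X(\bar x). \tag{5.1}$$

Choose such a relation with $|A|$ minimal.

For $y\in S(\bar x)$ we have $f(x,y)=\varphi(\bar x)+\langle x-\bar x,c(y)\rangle$. Since $X$ is convex, (5.1) gives $\sum_Bv_yf(x,y)\le\sum_Aw_zf(x,z)$ on $X$. Thus

$$A\subset S(x)\ \Longrightarrow\ B\subset S(x)\qquad(x\in X). \tag{5.2}$$

Let $F$ be a polynomial in $y$ equal to $0$ on $A$ and to $1$ on $Y\setminus A$, and let $0\le a<1$. Then $P(a)=\{x\in X\mid S(x)\subset A\}$. The set $O(a)$ is the union of the convex sets $\{x\in X\mid z\in S(x)\}$, $z\in A$. All of them contain $\bar x$, so $O(a)$ is contractible.

Let $J$ be a nonempty proper subset of $A$. Minimality of $|A|$, MFCQ and separation give a vector $d_J$ with $\langle\nabla G_i(\bar x),d_J\rangle<0$ for all active $i$ and

$$\langle c(z)-c(y),d_J\rangle<0\qquad(z\in J,\ y\in S(\bar x)\setminus J).$$

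Let $\Delta$ be an abstract simplex with vertex set $A$. Define $d:\partial\Delta\to\mathbb R^n$ by sending the barycenter of the face $J$ to $d_J$ and extending affinely over the barycentric subdivision. For small $t>0$, the map $\sigma:=\bar x+td$ takes values in $X$. Also $S(\sigma(\omega))\subset S(\bar x)$, because $Y$ is finite and $S$ has closed graph.

On the simplex of a chain $J_1\subset\dots\subset J_l$, every $z\in J_1$ is strictly cheaper for the follower than every $y\in S(\bar x)\setminus J_l$. Therefore

$$S(\sigma(\omega))\subset J\quad\text{for every point }\omega\text{ of a proper face }J. \tag{5.3}$$

In particular, $\sigma$ maps $\partial\Delta$ into $P(a)$. It extends to a map $\Delta\to O(a)$ by contractibility.

If $(O(a),P(a))$ were $(r-1)$-connected, then $\sigma$ would extend to a map $\tilde\sigma:\Delta\to P(a)$, since $\dim\Delta\le r-1$. This includes the case $|A|=1$, in which $\partial\Delta$ is empty. By (5.3), the closed sets $\{\omega\in\Delta\mid z\in S(\tilde\sigma(\omega))\}$, $z\in A$, satisfy the hypothesis of the KKM lemma. Hence some $x\in P(a)$ has $S(x)=A$, contrary to (5.2). So (c) fails at every level in $[0,1)$. □

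A polytope in $\mathbb R^n$ that is $r$-neighborly for some $r>n/2$ is a simplex. The connection between this fact and the van Kampen–Flores theorem is classical [7]. The next theorem shows that the resulting bound on the number of replies holds for every polynomial follower, even when ties are broken by higher-order terms.

**Theorem 5.2 (obstruction from many replies).** *Assume (H), let $f,g,G$ be polynomial, and put $r:=\lfloor n/2\rfloor+1$. If the program is $r$-matched for every polynomial $F$, then $S(x)$ has at most $n+1$ elements for each $x\in X$. For $n\ge2$, the statement is false with $r=\lfloor n/2\rfloor$.*

**Proof.** Suppose that $z_1,\ldots,z_{n+2}\in S(\bar x)$ are distinct. For each nonempty $J\subset\{1,\ldots,n+2\}$ with $|J|\le r$, consider the objective

$$F_J(x,y):=\|x-\bar x\|^2+\prod_{j\in J}\|y-z_j\|^2 .$$

Denote its sublevel sets (1.3) by $O_J(a)$ and $P_J(a)$. Choose $a_0>0$ such that, for all $J$, the interval $(0,a_0]$ contains no exceptional level of Lemma 2.2 or of Definition 3.1(ii). For disjoint $J$ and $J'$, the functions $F_J$ and $F_{J'}$ have no common zero. Decreasing $a_0$, we may therefore assume that

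$$\max\{F_J,F_{J'}\}>a_0\quad\text{on }\operatorname{gph}S\quad\text{whenever }J\cap J'=\emptyset. \tag{5.4}$$

Let $0<a\le a_0$. The sets $O_J(a')$ contain $\bar x$ and shrink to it as $a'\downarrow0$. Since $O_J(a)$ is locally contractible, the inclusion $O_J(a')\subset O_J(a)$ is null-homotopic for small $a'>0$. By Lemma 2.2 it is also a homotopy equivalence, so $O_J(a)$ is contractible. As the pair $(O_J(a),P_J(a))$ is $(r-1)$-connected, $P_J(a)$ is nonempty, and every map $\partial D^i\to P_J(a)$ with $i\le r-1$ extends to a map $D^i\to P_J(a)$.

Choose $C\ge1$ such that $F_{J'}\le CF_J$ on $\operatorname{gph}S$ whenever $J\subset J'$. Put

$$O_J:=O_J\big(a_0C^{|J|-r}\big),\qquad P_J:=P_J\big(a_0C^{|J|-r}\big).$$

Both families increase with $J$, and (5.4) gives

$$P_J\cap O_{J'}=\emptyset\quad\text{whenever }J\cap J'=\emptyset. \tag{5.5}$$

Let $\Sigma$ be the simplicial complex on $\{0,1,\ldots,n+2\}$ whose nonempty faces are $\{0\}$, the sets $J$ above, and the sets $J\cup\{0\}$. We construct a continuous map $h:\Sigma\to X$ with $h(0)=\bar x$ by induction on $|J|$. The boundary of the face $J$ is already mapped into $P_J$, and this face has dimension at most $r-1$. So $h$ extends over it with values in $P_J$. The boundary of $J\cup\{0\}$ is then mapped into the contractible set $O_J$, so $h$ extends over that face with values in $O_J$.

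Of two disjoint faces, at least one omits the vertex $0$ and is mapped into some $P_J$. The other is mapped into some $O_{J'}$ with $J'\cap J=\emptyset$; for the face $\{0\}$, take $J'=\{j\}$ with any $j\notin J$. By (5.5), disjoint faces have disjoint images.

On the other hand, the minimal nonfaces of $\Sigma$ are the subsets of $\{1,\ldots,n+2\}$ with $r+1$ elements. No two of them are disjoint, because $2(r+1)>n+2$. This contradicts the generalized van Kampen–Flores theorem.

For the last claim, let $X$ be the unit ball, $K(x)=[0,1]$, and $f(x,y)=\langle x,c(y)\rangle$ with $c(y)=(y,y^2,\ldots,y^n)$. Then $S(0)=[0,1]$. In a relation (3.1), the left-hand side is a multiple of $x$. It is also orthogonal to $x$, since all replies have the same cost. It therefore vanishes, and so the probability measures $\sum_sv_s\delta_{y_s}$ and $\sum_sv_s\delta_{z_s}$ have the same moments up to order $n$.

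If the relation has order at most $\lfloor n/2\rfloor$, integrate the polynomial $\prod_z(y-z)^2$, where $z$ runs over the distinct $z_s$, against both measures. This shows that each $y_s$ is one of these points. Thus $(N_{\lfloor n/2\rfloor})$ holds, and by Theorems 3.2 and 3.4 the program is $\lfloor n/2\rfloor$-matched for every polynomial $F$. □

## 6 Concluding Remarks

The number of replies in the singular KM-system (3.1) has a topological meaning. Excluding the relations in $(T_r)$ for $r=1$ makes the two versions of the program agree in value, for $r=2$ in their barriers, and for $r=n+1$ in all dimensions. Inequality (3.3) remains true if either value function is replaced by any function between $\varphi_o$ and $\varphi_p$. Under $(T_{n+1})$ it therefore compares any two tie-breaking rules of the follower.

Neither the tolerance $\varepsilon$ nor the exceptional levels can be removed. Take $X=[-1,1]$, $K(x)=[0,1]$, $f=xy$ and $F=x^2-y$. All the conditions $(T_r)$ hold, but $O(-1)=\{0\}$ and $P(-1)=\emptyset$. In particular, the results do not assert that the pessimistic problem has a solution.

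For a fixed objective and a general follower, $(T_r)$ is only sufficient. Replacing $f=xy$ by $f=x^3y$ in this example leaves both value functions unchanged and violates $(T_1)$. We also have not identified the exceptional levels. Describing them by a stationarity system would be the next step toward a Morse theory common to both versions.
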